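# Near-Optimal Time Complexity of Asynchronous Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider agents of different speeds that jointly seek an $\varepsilon$-stationary policy of a discounted Markov decision process (MDP). The methods of Tyurin, Spiridonov and Rudenko use $O(\varepsilon^{-2})$ communication rounds and $O(\varepsilon^{-7/2})$ trajectories. Later results lower one exponent or the other. Under the same assumptions, we obtain $\tilde O(\varepsilon^{-7/4})$ rounds and $\tilde O(\varepsilon^{-3})$ trajectories simultaneously, for homogeneous and heterogeneous environments. In the homogeneous case the trajectories can be collected in only $\tilde O(\varepsilon^{-1})$ batches. We prove that the resulting simulation time is optimal up to logarithms, for arbitrary agent speeds, among all methods whose output does not lose a constant amount of return. This lower bound holds for MDPs with fully observed trajectories and a known policy class.

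## 1 Introduction

Policy gradient (PG) methods in reinforcement learning (RL) need many simulated trajectories, so simulation is usually spread over many agents. The running time then depends on how many trajectories are needed, how many batches must be collected in sequence, and how often the agents communicate. Adding agents reduces only the first of these costs. This paper asks how small all three can be.

### 1.1 Related Work

**Non-distributed PG methods.** Variance reduction finds an $\varepsilon$-stationary policy from $O(\varepsilon^{-3})$ trajectories, given Hessian estimates (Shen et al., 2019) or a bound on the variance of importance weights (Xu et al., 2020). Zhang et al. (2021) control the weights of softmax policies by limiting the step length. Paczolay et al. (2026) remove the variance assumption through defensive sampling. They also prove an $\Omega(\varepsilon^{-3})$ bound in a model that hides states and actions, and note that it does not directly cover observed trajectories. Montenegro et al. (2025) reuse trajectories and obtain dimension-dependent bounds.

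**Acceleration.** With a Lipschitz Hessian, restarted momentum methods need $O(\varepsilon^{-7/4})$ exact gradients (Li & Lin, 2023; Marumo & Takeda, 2024). Zhou (2026) proves that this is optimal. For noisy gradients, Patitucci et al. (2025) obtain $O(\varepsilon^{-7/4}+\sigma^2\varepsilon^{-7/2})$.

**Parallel and asynchronous optimization.** Tyurin & Richtárik (2023) introduced the Rennala and Malenia rules for collecting a batch from agents of unequal speed. Rennala MVR (Tovmasyan et al., 2026) adds variance reduction and uses $O(\varepsilon^{-2})$ rounds and $O(\varepsilon^{-3})$ samples. The lower bound in that paper has the same form as our Theorem 4.4, but concerns zero-respecting methods with an abstract gradient oracle.

**The state of the art in asynchronous RL.** Our starting point is the work of Tyurin et al. (2025) on Rennala NIGT and Malenia NIGT. It leaves three issues:

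i) its methods use $\varepsilon^{-7/2}$ trajectories;

ii) they use $\varepsilon^{-2}$ rounds, against a lower bound of $\varepsilon^{-12/7}$;

iii) its lower bound treats the policy gradient as a black box, and the extension to methods that exploit the MDP is posed as an open problem.

### 1.2 Contributions

Let $\dot h_1\le\dots\le\dot h_n$ be the agents' times per transition, let $\kappa$ be the time to communicate a vector, and define

$$\mathcal T(A,B):=\min_{m\in[n]}\Big(\frac1m\sum_{i=1}^m\frac1{\dot h_i}\Big)^{-1}\Big(A+\frac Bm\Big).$$

Up to the horizon factor, this is the time needed for $A$ consecutive equal batches with $B$ trajectories in total.

**Table 1.** Homogeneous setup, without logarithms and problem constants. Starred rows are our own combinations of the cited results.

| Method | Computation | Communication |
|---|---|---|
| Rennala NIGT (Tyurin et al., 2025) | $\mathcal T(\varepsilon^{-2},\varepsilon^{-7/2})$ | $\kappa\varepsilon^{-2}$ |
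| Patitucci et al. with Rennala batches* | $\mathcal T(\varepsilon^{-7/4},\varepsilon^{-7/2})$ | $\kappa\varepsilon^{-7/4}$ |
| Rennala MVR with defensive sampling* | $\mathcal T(\varepsilon^{-2},\varepsilon^{-3})$ | $\kappa\varepsilon^{-2}$ |
| **Theorem 4.2** | $\mathcal T(\varepsilon^{-7/4},\varepsilon^{-3})$ | $\kappa\varepsilon^{-7/4}$ |
| **Theorem 4.3** (simulation dominates) | $\mathcal T(\varepsilon^{-1},\varepsilon^{-3})$ | $\kappa\varepsilon^{-7/4}$ |
| **Lower bounds** (scope in Section 4.2) | $\mathcal T(\varepsilon^{-1},\varepsilon^{-3})$ | $\kappa\varepsilon^{-7/4}$ |

i) Theorem 4.2 lowers all three exponents in the main theorem of Tyurin et al. (2025), in their time model. It also beats the better of the starred combinations. For example, with unit times and $n=\varepsilon^{-5/4}$, the first three rows give $\varepsilon^{-9/4}$, $\varepsilon^{-9/4}$ and $\varepsilon^{-2}$, while ours gives $\varepsilon^{-7/4}$. Theorem 5.1 is the heterogeneous counterpart.

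ii) When simulation dominates computation, Theorem 4.3 reduces the sequential term to $\varepsilon^{-1}$.

iii) Theorem 4.4 matches this simulation time with an information-theoretic lower bound. To our knowledge, it is the first $\tilde\Omega(\varepsilon^{-3})$ bound with observed trajectories, even for one agent.

## 2 Problem Formulation and Preliminaries

An MDP has discount $\gamma\in(0,1)$ and rewards $|r(s,a)|\le r_{\max}$. A policy $\pi_\theta$, $\theta\in\mathbb R^d$, has return $J(\theta)=\mathbb E\sum_{t\ge0}\gamma^tr(s_t,a_t)$. Let $J_H$ be the same sum over $t<H$. Given $\theta_0$ and $\Delta\ge\sup J-J(\theta_0)$, we seek $\hat\theta$ with $\mathbb E\|\nabla J(\hat\theta)\|\le\varepsilon$. The notation $\tilde O$ hides logarithmic factors, none of which involves $d$.

For a trajectory $\tau$ of length $H$ drawn from a behavior policy $\pi_z$, we use the standard per-decision importance sampling estimator

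$$g_z(\tau,\theta)=\sum_{t<H}\gamma^tr(s_t,a_t)\,w_tS_t,\qquad w_t=\prod_{k\le t}\frac{\pi_\theta(a_k|s_k)}{\pi_z(a_k|s_k)},\qquad S_t=\sum_{k\le t}\nabla\log\pi_\theta(a_k|s_k).\tag{1}$$

This is the usual stochastic policy gradient with reweighted rewards, and we count it as one gradient evaluation.

### 2.1 Assumptions

The following combines Assumptions 2.1 and 2.2 of Tyurin et al. (2025). Nothing is assumed about $w_t$.

**Assumption 2.1.** For all $s,a$, the map $\theta\mapsto\pi_\theta(a|s)$ is positive and $C^2$. Moreover, $\|\nabla\log\pi_\theta(a|s)\|\le M_g$, $\|\nabla^2\log\pi_\theta(a|s)\|\le M_h$, and $\nabla^2\log\pi_\theta(a|s)$ is $l_2$-Lipschitz.

Put $\sigma=r_{\max}M_g(1-\gamma)^{-3/2}$ and $L_g=r_{\max}(M_g^2+M_h)(1-\gamma)^{-2}$.

**Proposition 2.2** (see Tyurin et al., 2025, Proposition 2.3). *Under Assumption 2.1, $\nabla J$ is $L_g$-Lipschitz and $\nabla^2J$ is $L_h$-Lipschitz, where $L_h$ depends only on $r_{\max},M_g,M_h,l_2,\gamma$. Also,*

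$$\|\nabla J_H(\theta)-\nabla J(\theta)\|\le\frac{r_{\max}M_g}{1-\gamma}\sqrt{\frac1{1-\gamma}+H}\;\gamma^H.\tag{2}$$

### 2.2 Homogeneous and Heterogeneous Setups

In the *homogeneous* setup, all agents share one MDP and one policy class. In the *heterogeneous* setup, each agent has its own, satisfying Assumption 2.1 with common constants, and $J=\frac1n\sum_iJ_i$. Proposition 2.2 carries over by averaging. Each agent evaluates (1) with its own policy and rewards.

### 2.3 Computation and Communication Times

We use the time model of Tyurin et al. (2025).

**Assumption 2.3.** Agent $i$ samples a trajectory and evaluates one gradient on it within $\dot h_iH$ seconds. Broadcasting or aggregating a vector, through a server or AllReduce, takes at most $\kappa$ seconds.

As is implicit in their analysis, durations are independent of the contents of the trajectories. Their model attributes the time $\dot h_i$ to producing the next state, which motivates the following variant. Among our upper bounds, only Theorem 4.3 uses it.

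**Assumption 2.4.** Evaluating (1) on a stored trajectory takes negligible time.

## 3 New Methods: Rennala NHB and Malenia NHB

NHB stands for *nested heavy ball*. Its outer loop is undamped momentum, restarted when the velocity exceeds a threshold.

**Algorithm 1 (NHB).**

1. Set $x_0=\theta_0$.
2. Begin an *epoch* with $v_0=0$. For $k=1,\dots,K$:
   - set $v_k=v_{k-1}+\alpha\,\mathrm{Track}(x_{k-1})$ and $x_k=x_{k-1}+v_k$;
   - if $\|v_k\|>D/K$, set $x_0\leftarrow x_k$ and restart Step 2.
3. Return $\hat\theta=\frac1K\sum_{k=0}^{K-1}x_k$.

*Safeguard.* Stop and return $\theta_0$ if the next call to Track would bring the number of calls above $Q$, or the length of the polygonal path through all query points above $P$.

Track stores anchors $z_0,\dots,z_\Lambda$ and gradient estimates $G_0,\dots,G_\Lambda$, with $G_{-1}=0$. All trajectories are drawn from $\pi_{z_0}$.

**Algorithm 2 (Track$(x)$).**

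1. Let the *level* $j$ be the least index with $\|x-z_j\|>2^{-j}R$. On the first call take $j=0$. If there is no such index, return $G_\Lambda$.
2. If $j=0$, set $z_0\leftarrow x$ and $\xi(\tau)=g_{z_0}(\tau,x)$. Otherwise set $\xi(\tau)=g_{z_0}(\tau,x)-g_{z_0}(\tau,z_{j-1})$.
3. Obtain $u_1,\dots,u_q$ from independent calls to Aggregate$(\xi,B_j)$. Among the balls centered at one of these points and containing more than $q/2$ of them, take a smallest. Let $u$ be its center.
4. For all $l\ge j$, set $z_l\leftarrow x$ and $G_l\leftarrow G_{j-1}+u$. Return $G_\Lambda$.

In Aggregate$(\xi,B)$, the agents compute samples of $\xi$ asynchronously, sum them locally, and communicate once at the end. The two methods differ in the stopping rule, taken from Tyurin & Richtárik (2023).

- **Rennala NHB** averages the first $B$ samples completed.
- **Malenia NHB** waits until the agents' sample counts satisfy $n^{-2}\sum_i1/M_i\le1/B$, then averages the $n$ local means.

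Undamped momentum and its analysis by the trapezoid rule come from Marumo & Takeda (2024). Restarting according to movement comes from Li & Lin (2023). Nested anchors are due to Zhou et al. (2020), and Step 3 of Algorithm 2 is the median selection described by Hsu & Sabato (2016).

These parts fit together because our outer loop tolerates arbitrary gradient errors of order $\varepsilon$ while traveling a total distance of only $O(\Delta/\varepsilon)$. The sample cost of Track depends on this distance. The number of communications depends on the number of steps.

## 4 Time Complexity in the Homogeneous Setup

Assume throughout the upper bounds that $\varepsilon\le\sigma$ and $\varepsilon^3\le L_h\Delta^2$. Define

$$A=\frac{L_g^{1/2}L_h^{1/4}\Delta}{\varepsilon^{7/4}}+\frac{\sqrt{L_h}\Delta}{\varepsilon^{3/2}},\qquad U=1+\frac{L_g\Delta}{\sigma\varepsilon},\qquad N=\frac{\sigma^2}{\varepsilon^2}+\frac{\sigma L_g\Delta}{\varepsilon^3}.$$

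We begin with a convergence result that needs no time model. Here $C_0$ is the universal constant of Lemma A.2.

**Theorem 4.1.** *Let Assumption 2.1 hold. Run Rennala NHB in the homogeneous setup, or Malenia NHB in the heterogeneous setup, with*

$$D=\tfrac12\sqrt{\varepsilon/L_h},\quad K=\big\lceil2\sqrt{L_gD/\varepsilon}\,\big\rceil,\quad\alpha=\frac{2D}{K^2\varepsilon},\quad P=\frac{17\Delta}\varepsilon,\quad Q=\frac{KP}D,\quad R=\frac\sigma{2L_g},$$

$$\Lambda=\lceil\log_2(48\sigma/\varepsilon)\rceil,\quad B_j=4^{\Lambda-j}\lceil144C_0^2(\Lambda+1)^2\rceil,\quad q=\lceil8\ln(4Q\sigma/\varepsilon)\rceil.$$

*Choose $H=\tilde O(1/(1-\gamma))$ so that the right side of (2) is at most $\varepsilon/96$. Then the method makes $\tilde O(A)$ calls to Aggregate, uses $\tilde O(N)$ trajectories, and satisfies $\mathbb E\|\nabla J(\hat\theta)\|\le\varepsilon$. With probability at least $1-\varepsilon/(4\sigma)$,*

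$$\|\nabla J(\hat\theta)\|\le\tfrac34\varepsilon,\qquad J(\hat\theta)\ge J(\theta_0)-\varepsilon D-\tfrac12L_gD^2.\tag{3}$$

The main upper bound follows.

**Theorem 4.2.** *In the setting of Theorem 4.1, under Assumption 2.3, Rennala NHB finishes in time*

$$\tilde O\Big(\kappa A+\frac{\mathcal T(A,N)}{1-\gamma}\Big).$$

Theorem 4.4 of Tyurin et al. (2025) has the same form, with

$$A'=\frac{L_g\Delta}{\varepsilon^2}+\frac{\sqrt{L_h}\Delta}{\varepsilon^{3/2}},\qquad N'=\frac{\sigma^2}{\varepsilon^2}+\frac{\sigma^2\sqrt{L_h}\Delta}{\varepsilon^{7/2}}$$

and the same constants $\sigma,L_g,L_h$. The first term of $A$ is the geometric mean of the two terms of $A'$, so $A=O(A')$ always. Also, $N\le N'$ whenever $\varepsilon\le\sigma^2L_h/L_g^2$. Their black-box $\varepsilon^{-7/2}$ lower bound does not apply here, because we evaluate one trajectory at two parameters.

### 4.1 Time complexity when simulation dominates

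Since $z_0$ rarely changes, agents can sample in advance. Whenever Aggregate needs more unused trajectories than are stored, the agents collect $B_0$ new ones by the Rennala rule. Each trajectory stays with the agent that produced it and is used once, in order of completion. The stock is discarded when $z_0$ changes.

**Theorem 4.3.** *In the setting of Theorem 4.1, this implementation of Rennala NHB collects $\tilde O(U)$ batches and has the same guarantees on $\hat\theta$. Under Assumptions 2.3 and 2.4, it finishes in time*

$$\tilde O\Big(\kappa A+\frac{\mathcal T(U,N)}{1-\gamma}\Big).$$

### 4.2 Lower bounds

For a small universal constant $c>0$, consider the goal

$$\|\nabla J(\hat\theta)\|\le\varepsilon\quad\text{and}\quad J(\hat\theta)\ge J(\theta_0)-c.\tag{4}$$

The loss of return in (3) is $O(\varepsilon)$, so our methods achieve (4) with probability at least $3/4$ for small $\varepsilon$.

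In the next theorem, a method knows the policy class, plays arbitrary actions, and observes all states and rewards. It may randomize, reset the environment, and abort simulations. Computation and communication are free. A transition takes exactly $\dot h_i$ seconds on agent $i$.

**Theorem 4.4.** *For every sufficiently small $\varepsilon$, there are a policy class of dimension $O(1/\varepsilon)$, a point $\theta_0$, and a finite family of three-state MDPs, with $\gamma=1/2$ and $r_{\max}=M_g=M_h=l_2=\Delta=1$, such that the following holds. Let $n\le e^{1/\sqrt\varepsilon}$. If a method achieves (4) within $t_{\rm run}$ seconds with probability at least $1/2$ on every MDP of the family, then*

$$t_{\rm run}=\Omega\Big(\frac{\mathcal T(\varepsilon^{-1},\varepsilon^{-3})}{\ln^{7/2}(n/\varepsilon)}\Big).$$

For communication we restrict the class of methods, as Tyurin et al. (2025) do. A *zero-respecting* method starts at $0$ and evaluates (1) in successive rounds, at any number of points per round. Each evaluation point, and the output, must vanish in every coordinate where all gradients from earlier rounds vanish. The next statement transfers the bound of Zhou (2026) to MDPs.

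**Proposition 4.5.** *For every sufficiently small $\varepsilon$, there are an MDP and a policy class satisfying Assumption 2.1, with universal problem constants, on which every zero-respecting method needs $\Omega(\varepsilon^{-7/4})$ rounds to achieve (4).*

For the goal (4), up to logarithms in $n/\varepsilon$, we conclude:

- The simulation time in Theorem 4.3 is optimal among all methods.
- Its total time is optimal among zero-respecting methods that communicate in every round.
- Theorem 4.2 is optimal in that class when $\dot h_n=O(\dot h_1)$ and a gradient evaluation costs at least $\dot h_1$.

We do not prove optimality of Theorem 4.2 for widely differing speeds, or of the dependence on $1-\gamma$. Both lower bounds use the return condition in (4), and we do not know whether it can be removed.

## 5 Time Complexity in the Heterogeneous Setup

**Theorem 5.1.** *In the setting of Theorem 4.1, under Assumption 2.3, Malenia NHB finishes in time*

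$$\tilde O\Big(\kappa A+\frac1{1-\gamma}\Big[\dot h_nA+\Big(\frac1n\sum_{i=1}^n\dot h_i\Big)\frac Nn\Big]\Big).$$

This replaces $(A',N')$ by $(A,N)$ in Theorem 5.1 of Tyurin et al. (2025). No similarity between the environments is required.

## A Useful Lemmas

**Lemma A.1** (Tyurin et al., 2025, Lemmas C.1 and C.2 and the proof of their Theorem 4.1). *Suppose $\mathbb E\|\xi\|^2\le V^2$ on every agent. Use the Rennala rule in the homogeneous setup or the Malenia rule in the heterogeneous setup. Then Aggregate$(\xi,B)$ is unbiased for the average of the agents' expectations and has variance at most $V^2/B$. If a sample takes $O(\dot h_iH)$ seconds on agent $i$, the two rules take, respectively,*

$$O\big(\kappa+H\,\mathcal T(1,B)\big)\quad\text{and}\quad O\Big(\kappa+H\dot h_n+\frac{HB}{n^2}\sum_i\dot h_i\Big)\quad\text{seconds}.$$

The next lemma shows that importance sampling costs only a constant factor on a ball whose radius does not depend on $\varepsilon$ or $H$.

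**Lemma A.2.** *Under Assumption 2.1, $\|\nabla J\|\le\sigma$ everywhere. There is a universal $C_0$ such that, for $\theta,\theta'$ within distance $R=\sigma/(2L_g)$ of $z$ and $\tau$ drawn from $\pi_z$,*

$$\mathbb Eg_z(\tau,\theta)=\nabla J_H(\theta),\qquad\mathbb E\|g_z(\tau,\theta)\|^2\le C_0^2\sigma^2,$$

$$\mathbb E\|g_z(\tau,\theta)-g_z(\tau,\theta')\|^2\le C_0^2L_g^2\|\theta-\theta'\|^2.$$

*Proof.* Write $\mathbb E_\theta$ for expectation under $\pi_\theta$. Under this law, $S_t$ is a martingale with increments bounded by $M_g$. Hence $\mathbb E_\theta\|S_t\|^2\le(t+1)M_g^2$, and Jensen's inequality gives

$$\|\nabla J(\theta)\|\le r_{\max}M_g\sum_t\gamma^t\sqrt{t+1}\le\sigma.$$

For a Hilbert-space martingale and $p\ge2$, the $L^p$ norm is at most $p-1$ times that of the square function (Burkholder, 1988). Thus $(\mathbb E_\theta\|S_t\|^8)^{1/8}\le7M_g\sqrt{t+1}$.

Unbiasedness holds because $w_t$ is the likelihood ratio of the first $t+1$ steps.

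Under $\pi_z$, each factor of $w_t$ has conditional mean one, so its logarithm has nonpositive conditional mean. This logarithm is at most $M_gR\le\frac12\sqrt{1-\gamma}$ in absolute value. Applying Hoeffding's lemma step by step gives $\mathbb E_zw_t^3\le e^{9(1-\gamma)(t+1)/8}$. For any function $X$ of the first $t+1$ steps, Cauchy–Schwarz yields

$$(\mathbb E_zw_t^2X^2)^{1/2}=(\mathbb E_\theta w_tX^2)^{1/2}\le(\mathbb E_zw_t^3)^{1/4}(\mathbb E_\theta X^4)^{1/4}\le e^{(1-\gamma)(t+1)/2}(\mathbb E_\theta X^4)^{1/4}.\tag{5}$$

Since $\gamma\le e^{-(1-\gamma)}$, for $\beta\in\{1/2,1\}$ we have

$$\sum_t\gamma^te^{(1-\gamma)(t+1)/2}(t+1)^\beta=O\big((1-\gamma)^{-1-\beta}\big).$$

Minkowski's inequality and (5) with $X=\|S_t\|$ now give the second-moment bound.

The Jacobian of $g_z$ in $\theta$ is $\sum_t\gamma^tr(s_t,a_t)w_t(S_tS_t^\top+\nabla S_t)$. Apply (5) with $X=\|S_t\|^2+(t+1)M_h$, whose $L^4$ norm is at most $49(t+1)(M_g^2+M_h)$. The operator norm of the Jacobian therefore has $L^2$ norm $O(L_g)$ at every point of the ball. Integrating along the segment from $\theta'$ to $\theta$ finishes the proof. ∎

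## B Proof of Theorem 4.1

Put $\delta=\varepsilon/32$. A call is *accurate* if $\|\mathrm{Track}(x)-\nabla J(x)\|\le\delta$. We analyze the outer loop first and the estimator second.

**Lemma B.1.** *If all calls made are accurate, the safeguard is never triggered and (3) holds.*

*Proof.* Consider an epoch that restarts at step $k$. Put $V=\|v_k\|$ and $d_i=\mathrm{Track}(x_i)=(v_{i+1}-v_i)/\alpha$. For $i<k$ we have $\|v_i\|\le D/K<V$, so the epoch has length at most $KV$.

For $1\le i<k$, the error bound of the trapezoid rule gives

$$J(x_i)-J(x_{i-1})\ge\tfrac12\langle\nabla J(x_{i-1})+\nabla J(x_i),v_i\rangle-\tfrac{L_h}{12}\|v_i\|^3\ge\frac{\langle v_{i+1}-v_{i-1},v_i\rangle}{2\alpha}-\Big(\delta+\frac\varepsilon{48}\Big)\|v_i\|,$$

where we used accuracy and $L_hD^2=\varepsilon/4$. For the last step, smoothness gives

$$J(x_k)-J(x_{k-1})\ge\frac{\langle v_k-v_{k-1},v_k\rangle}\alpha-\delta V-\frac{L_g}2V^2.$$

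Add these inequalities. The inner products sum to

$$\frac{V^2}\alpha-\frac{\langle v_k,v_{k-1}\rangle}{2\alpha}\ge\frac{V^2}{2\alpha}.$$

Our parameters satisfy $\alpha\le1/(2L_g)$. Since $KV>D$, we also have $V^2/(4\alpha)\ge\varepsilon KV/8$. Therefore

$$J(x_k)-J(x_0)\ge\Big(\frac18-\frac1{32}-\frac1{48}\Big)\varepsilon KV\ge\frac{\varepsilon KV}{16}.\tag{6}$$

These gains total at most $\Delta$. So the restarted epochs have total length at most $16\Delta/\varepsilon$, and there are at most $16\Delta/(\varepsilon D)$ of them. The queries of the current epoch add at most $K$ calls and length $D\le\Delta/\varepsilon$. Neither $P$ nor $Q$ is exceeded, so some epoch reaches Step 3.

In that epoch all iterates lie within $D$ of each other, and

$$\Big\|\frac1K\sum_{i<K}d_i\Big\|=\frac{\|v_K\|}{\alpha K}\le\frac\varepsilon2.$$

Expand each $\nabla J(x_i)$ around the average $\hat\theta$. The linear terms cancel, so

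$$\|\nabla J(\hat\theta)\|\le\frac\varepsilon2+\delta+\frac{L_hD^2}2\le\frac{3\varepsilon}4.$$

Finally, smoothness gives $J(x_0)\le J(\hat\theta)+\varepsilon D+L_gD^2/2$, and (6) gives $J(x_0)\ge J(\theta_0)$. ∎

**Lemma B.2.** *With probability at least $1-\varepsilon/(4\sigma)$, all calls are accurate. In every run, there are at most $1+P/R$ updates at level $0$, and at most $qB_0(1+2P/R)$ trajectories are used.*

*Proof.* Condition on the past before an update at level $j$. If $j\ge1$, minimality of $j$ gives $\|x-z_0\|\le R$ and $\|x-z_{j-1}\|\le2^{1-j}R$. Also $\|z_{j-1}-z_0\|\le R$: this held when $z_{j-1}$ was assigned, and changing $z_0$ resets all anchors. Lemma A.2 thus gives $\mathbb E\|\xi\|^2\le C_0^24^{-j}\sigma^2$ on every agent. The same bound holds for $j=0$.

Let $\delta'=\delta/(3(\Lambda+1))$. Since $2^{-\Lambda}\sigma\le2\delta/3$, Lemma A.1 bounds the variance of each $u_l$ by $(\delta'/6)^2$. By Chebyshev's inequality, each $u_l$ is within $\delta'/3$ of the common mean with probability at least $3/4$. By Hoeffding's inequality, more than half are that close, except with probability $e^{-q/8}$. In that case the ball selected in Step 3 has radius at most $2\delta'/3$ and contains one of these points. So $u$ has error at most $\delta'$.

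There are at most $Q$ updates, so all succeed except with probability $Qe^{-q/8}\le\varepsilon/(4\sigma)$. Induction over the updates then gives $\|G_l-\nabla J_H(z_l)\|\le(l+1)\delta'$ for every $l$. When Track returns, $\|x-z_\Lambda\|\le2^{-\Lambda}R$. Together with (2), this gives

$$\|G_\Lambda-\nabla J(x)\|\le\frac\delta3+\frac\delta3+L_g2^{-\Lambda}R\le\delta.$$

Apart from the first call, each update at level $j$ follows a stretch of the query path, since the last assignment of $z_j$, that is longer than $2^{-j}R$. For fixed $j$ these stretches are disjoint. By the safeguard there are at most $2^jP/R$ of them. Each such update uses $q4^{-j}B_0$ trajectories, and summing over $j$ proves the counts. ∎

*Proof of Theorem 4.1.* The two lemmas give (3). Since $\|\nabla J\|\le\sigma$, the failure event adds at most $\varepsilon/4$ to $\mathbb E\|\nabla J(\hat\theta)\|$. The counts follow from $Q=O(A)$, $1+P/R=O(U)$, $B_0=\tilde O(\sigma^2/\varepsilon^2)$ and $N=U\sigma^2/\varepsilon^2$. ∎

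## C Time Complexity

*Proof of Theorems 4.2 and 5.1.* A sample of $\xi$ needs one trajectory and at most two gradient evaluations, hence at most $2\dot h_iH$ seconds. There are $\tilde O(A)$ calls to Aggregate, and their batch sizes sum to $\tilde O(N)$. Add the bounds of Lemma A.1. For the Rennala rule, use that $\mathcal T$ is a minimum of linear functions, so

$$\mathcal T(a,b)+\mathcal T(a',b')\le\mathcal T(a+a',b+b').$$

Substituting $H=\tilde O(1/(1-\gamma))$ gives both results. ∎

*Proof of Theorem 4.3.* Given everything used so far, the unused trajectories are independent draws from $\pi_{z_0}$. So the iterates have the same law as before.

After each call to Aggregate, fewer than $B_0$ unused trajectories remain. Hence fewer than $B_0$ are wasted per behavior policy. By Lemma B.2, the number of batches collected is at most

$$q(1+2P/R)+1+P/R=\tilde O(U).$$

Each takes $O(H\,\mathcal T(1,B_0))$ seconds of simulation, for a total of $\tilde O(H\,\mathcal T(U,N))$. Each call to Aggregate triggers at most one collection and otherwise costs $O(\kappa)$. ∎

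## D Proof of the Lower Bounds

For Theorem 4.4 we hide a string $\nu=(\nu_0,\dots,\nu_{T-1})\in\{\pm1\}^T$, where $T$ is large and roughly $1/\varepsilon$. A transition gives a noisy measurement of how long a prefix was guessed correctly, as in the LeadingOnes problem of black-box optimization. The main work is to build a smooth policy class, independent of $\nu$, for which (4) forces recovery of the string.

All implied constants below are universal. Higher derivatives are measured in operator norm.

### D.1 Encoding prefixes

Let $\mathcal V$ be the binary tree of sign strings of length less than $T$. Write $a\preceq a'$ if $a$ is a prefix of $a'$. Let $\ell(a)$ be the length of the longest common prefix of $a$ and $\nu$.

Fix a nondecreasing $C^\infty$ function $\chi$ that vanishes on $(-\infty,0]$ and satisfies $\chi(u)+\chi(1-u)=1$. Put

$$\omega(u)=\int_{-\infty}^u\chi(r-1)\,dr,\qquad M=12\sqrt{\ln T}.$$

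Then $\omega(u)=0$ for $u\le1$. Also $\omega(u)\ge u-3/2$, with equality for $u\ge2$.

**Lemma D.1.** *There are points $y_a\in\mathbb R^{O(T)}$, $a\in\mathcal V$, and positive distributions $p_y$ on $\mathcal V$, smooth in $y$, such that:*

1. *adjacent nodes satisfy $\|y_a-y_{a'}\|\le2$;*
2. *$p_y(a)=\Omega(1)$ whenever $\|y-y_a\|\le3$;*
3. *the $r$-th derivative of $\log p_y(a)$ in $y$ is $O(M^r)$ for $r=1,2,3$.*

*Proof.* We use a variant of the tree embedding of Bourgain (1986). With orthonormal vectors $\mathbf e_{a'}$, set

$$\tilde y_a=\sum_{\emptyset\ne a'\preceq a}\Big(1+\sqrt{(|a|-|a'|)/\ln T}\Big)\mathbf e_{a'}.$$

Since $\sqrt r-\sqrt{r-1}\le1/\sqrt r$, adjacent nodes have squared distance at most $1+\frac1{\ln T}\sum_{r=1}^T\frac1r\le4$.

If two nodes have tree distance $j$, one of them has $i\ge j/2$ prefixes that the other lacks. Their squared distance is therefore at least

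$$\sum_{r=0}^{i-1}\Big(1+\frac r{\ln T}\Big)\ge\frac j4+\frac{j^2}{8\ln T}.$$

There are fewer than $2^T$ points. The Johnson–Lindenstrauss lemma maps them to points $y_a\in\mathbb R^{O(T)}$, multiplying each distance by a factor in $[1/2,1]$. This gives item 1 and

$$\|y_a-y_{a'}\|\ge\max\{\sqrt j/4,\;2j/M\}.$$

Let $p_y(a)\propto\exp(-M\omega(\|y-y_a\|-2))$. If $\|y-y_a\|\le3$, then $a$ has weight one, and a node $a'$ at tree distance $j$ has weight at most

$$\min\{1,\;e^{-M(\|y_a-y_{a'}\|-7)}\}.$$

For $j\ge56^2$ we have $\|y_a-y_{a'}\|\ge14$, so this is at most $e^{-j}$. At most $3\cdot2^{j-1}$ nodes lie at distance $j\ge1$. The total weight is thus $O(1)$, which proves item 2.

The first three derivatives of each exponent are $O(M)$. The first three derivatives of log-sum-exp are joint cumulants, so they are bounded multilinear forms with respect to $\|\cdot\|_\infty$. The chain rule gives item 3. ∎

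### D.2 A function whose stationary points reveal the string

The variables are a clock $t\in\mathbb R$, a vector $x=(x_0,\dots,x_{T-1})$ whose signs guess $\nu$, and a code $y$ for the current prefix. Bit $k$ is chosen while $t\in[5k,5k+5)$.

With $c_0=1/(6\max\chi')\le1/6$, define

$$\eta(u)=c_0\big(\chi(u)-\chi(u-3)\big),\qquad\beta(u)=\chi(u+1)-\chi(u-4),$$

$$\Pi(t,x)=\chi(1-t)+\chi(t-5T+2)+\sum_{k=0}^{T-1}\Big[\chi(|x_k|-2)+\chi(t-5k-2)\,\chi(2-|x_k|)\Big].$$

On the open set $\mathcal D=\{\Pi<1\}$ we have

$$0<t<5T-1,\qquad|x_k|<3,\qquad|x_k|>1\ \text{ whenever }\ t\ge5k+3.\tag{7}$$

Let $a^k(x)=(\operatorname{sign}x_j)_{j<k}$ and

$$\psi_a(t,x)=\beta(t-5|a|)\prod_{j<|a|}\chi(a_jx_j).$$

By (7), on $\mathcal D$ this equals $\beta(t-5|a|)\,\mathbf 1[a=a^{|a|}(x)]$. So on $\mathcal D$ the $\psi_a$ sum to one, and the nonzero ones belong to a single node or to a parent and its child.

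Put $f(u,\xi)=2u-3+\eta(u)\xi-2\omega(u)\chi(1-\xi)$. For $|a|=k$, define

$$F_a(t,x)=10\ell(a)+3-t+\sum_{b=\pm1}\mathbf 1[ab\preceq\nu]\,f(t-5k,bx_k),\tag{8}$$

where $ab$ denotes concatenation. With $u=t-5k$ and $\xi=\nu_kx_k$, this reads

$$F_a=\begin{cases}t+\eta(u)\xi-2\omega(u)\chi(1-\xi),&a\preceq\nu,\\[2pt]10\ell(a)+3-t,&a\not\preceq\nu.\end{cases}\tag{9}$$

Finally, set

$$F=\sum_a\psi_aF_a,\qquad Y=\sum_a\psi_ay_a,\qquad Z=\big(1-\chi(\Pi)\big)\big(1-\chi(\|y-Y\|^2)\big),\qquad\Phi=Z\Big(10+\frac FT\Big).$$

These functions are smooth, and $\psi_a,Y,Z$ do not depend on $\nu$. On $\mathcal D$, the map $Y$ interpolates between codes of adjacent nodes, so its first three derivatives are $O(1)$ there.

**Lemma D.2.** *If $\Phi(t,x,y)\ge5$, then either $\operatorname{sign}x_j=\nu_j$ for all $j\le T-2$, or $\|\nabla\Phi\|=\Omega(1/T)$.*

*Proof.* We first check that $F_a=F_{ab}$ wherever $\psi_a$ and $\psi_{ab}$ are both nonzero in $\mathcal D$. There $4<u<5$ and $bx_k>1$, where $k=|a|$. By (9), both functions equal

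- $t$, if $ab\preceq\nu$;
- $10k+3-t$, if $a\preceq\nu$ but $ab\not\preceq\nu$;
- $10\ell(a)+3-t$, if $a\not\preceq\nu$.

Hence, near any point of $\mathcal D$, we have $F=F_a$ with $k=\lfloor t/5\rfloor$ and $a=a^k(x)$. Formula (9) also shows that $|F|\le5T$ on $\mathcal D$. So $\Phi\ge5$ implies $(t,x)\in\mathcal D$ and $Z\ge1/3$.

If $k=T-1$ and $a\preceq\nu$, the first alternative holds. Otherwise we find a unit direction $e$ in $(t,x)$ with

$$\partial_eF\ge c_0,\qquad\partial_e\Pi\le0.\tag{10}$$

If $a\not\preceq\nu$, then $t\ge5$, $\partial_tF=-1$ and $\partial_t\Pi\ge0$. Decreasing $t$ satisfies (10).

Now let $a\preceq\nu$ and $k\le T-2$. Then $|\eta'(u)\xi|\le1/2$, and

$$\partial_tF=1+\eta'(u)\xi-2\chi(u-1)\chi(1-\xi),\qquad\partial_\xi F\ge\eta(u),$$

$$\partial_t\Pi=-\chi'(1-t)+\chi'(u-2)\chi(2-|\xi|),\qquad\partial_\xi\Pi=\operatorname{sign}(\xi)\big[\chi'(|\xi|-2)-\chi(u-2)\chi'(2-|\xi|)\big].$$

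There are three cases.

1. Suppose $u\le1$, or $\xi\ge2$, or both $u\ge3$ and $\xi>1$. Then $\partial_tF\ge1/2$ and $\partial_t\Pi\le0$. Increase $t$.
2. Suppose $u\ge2$ and $\xi\le0$. Then $\partial_tF\le-1/2$ and $\partial_t\Pi\ge0$. Decrease $t$.
3. Otherwise, by (7), $1<u<3$, $\xi<2$, and either $u<2$ or $\xi>0$. Then $\eta(u)=c_0$ and $\partial_\xi\Pi\le0$. Increase $\xi$.

This proves (10). The direction $(e,\partial_eY)$ in $(t,x,y)$ has norm $O(1)$, and the derivative of $y-Y$ along it is zero. The derivative of $Z$ along it is therefore nonnegative. Since $10+F/T>0$, the derivative of $\Phi$ is at least $Zc_0/T\ge c_0/(3T)$. ∎

### D.3 Realizing the function as a return

Index four measurements by $i\in\{0,*,1,-1\}$. For $a\in\mathcal V$ and $b=\pm1$, define

$$\begin{aligned}
\mu(a,0)&=\tfrac12,&\varphi_{a,0}&=2Z\psi_a\big(10+(3-t)/T\big),\\
\mu(a,*)&=\ell(a)/(2T),&\varphi_{a,*}&=20Z\psi_a,\\
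\mu(a,b)&=\mathbf 1[ab\preceq\nu]/(2T),\quad&\varphi_{a,b}&=2Z\psi_a\,f(t-5|a|,bx_{|a|}).
\end{aligned}$$

By (8), $\Phi=\sum_{a,i}\varphi_{a,i}\,\mu(a,i)$. Only the numbers $\mu(a,i)\in[0,1/2]$ depend on $\nu$.

If $\varphi_{a,i}\ne0$, then $\|y-Y\|\le1$ and $\|Y-y_a\|\le2$. By Lemma D.1, $p_y(a)=\Omega(1)$ on the support of $\varphi_{a,i}$.

We claim that $\varphi_{a,i}$ and its first three derivatives are $O(1)$. They vanish off $\mathcal D$. On $\mathcal D$, given (7) and the descriptions of $\psi_a$ and $Y$, it remains to bound the derivatives of $\Pi$.

- Its $k$-th summand $\Pi_k$ is nonnegative with bounded second derivative in $x_k$, so $(\partial_{x_k}\Pi_k)^2=O(\Pi_k)$. Hence $\|\nabla_x\Pi\|^2=O(\Pi)=O(1)$.
- Its higher derivatives in $x$ alone are diagonal tensors with bounded entries.
- A derivative involving $t$ receives a contribution from at most one index $k$, besides the first two terms of $\Pi$.

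This proves the claim.

**The MDP.** The initial state $s_0$ has reward $0$. The states $s_+$ and $s_-$ are absorbing, with rewards $1$ and $-1$. Actions are triples $(a,i,\zeta)$ with $\zeta=\pm1$. From $s_0$, such an action leads to $s_\pm$ with probability $(1\pm\zeta\mu(a,i))/2$.

**The policy.** It is uniform in $s_\pm$, and

$$\pi(a,i,\zeta\mid s_0)=\frac{p_y(a)}8\Big(1+c_1\zeta\,\frac{\varphi_{a,i}(t,x,y)}{p_y(a)}\Big).$$

Choose the universal constant $c_1>0$ so that the bracket lies in $[1/2,3/2]$. This is a positive probability distribution that does not depend on $\nu$. By the claim and Lemma D.1, the $r$-th derivative of $\log\pi$ is $O(M^r)$ for $r=1,2,3$. So with $\theta=C_1M\,(t,x,y)$ and $C_1$ large enough, Assumption 2.1 holds with $M_g=M_h=l_2=1$.

Since $\gamma=1/2$,

$$J=\sum_{a,i,\zeta}\pi(a,i,\zeta\mid s_0)\,\zeta\mu(a,i)=\frac{c_1}4\Phi.$$

In particular $|J|\le1/2$, so $\Delta=1$ is valid. Let $\theta_0$ correspond to $(t,x,y)=(1,0,y_\emptyset)$, where $\Phi=10+1/T$. Take $c=\min\{5c_1/4,1/6\}$ in (4). The return condition then implies $\Phi\ge5$.

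The second alternative of Lemma D.2 gives $\|\nabla J\|\ge c_2/(T\sqrt{\ln T})$ for a universal $c_2>0$. Let $T$ be the largest integer for which this bound exceeds $\varepsilon$. Then

$$T=\Theta\big(\varepsilon^{-1}\ln^{-1/2}(1/\varepsilon)\big),$$

and every $\hat\theta$ satisfying (4) has $\operatorname{sign}x_j=\nu_j$ for all $j\le T-2$.

### D.4 Proof of Theorem 4.4

Draw $\nu$ uniformly and fix the method's internal randomness. Only completed transitions out of $s_0$ carry information. Call an attempted transition out of $s_0$ a *trial*. Set

$$\lambda=2\lceil\log_2(128nT^4)\rceil,\qquad N_*=T^2/\lambda,\qquad W=\lfloor(T-4)/\lambda\rfloor,\qquad t_*=\tfrac12\mathcal T(1,N_*).$$

Split time into windows $[(k-1)t_*,kt_*)$, $k=1,\dots,W$.

**At most $N_*$ trials start and finish in one window.** This count follows Tyurin & Richtárik (2023). Let $m$ be the number of agents with $\dot h_i<t_*$. If $m=0$, there are no such trials. Otherwise their number is at most $X=t_*\sum_{i\le m}1/\dot h_i$. We have $m\le X\le(N_*+m)/2$, so $X\le N_*$.

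**Truncated environments.** Define $\mu^L$ like $\mu$, with $\nu$ replaced by its prefix of length $L$. Then

$$\mu^L(a,i)=\mu(a,i)\ \text{ if }\ \ell(a)<L,\qquad|\mu^{L+\lambda}-\mu^L|\le\frac\lambda{2T}.\tag{11}$$

Let $\mathbb P$ be the true joint law of $\nu$ and the run. Let $\mathbb P'$ be the law in which, for every $k$, trials started in window $k$ are answered using $\mu^{k\lambda}$. Let $E_k$ be the event that some trial started in window $k$, and not aborted in it, has $\ell(a)\ge k\lambda$. By (11), the laws $\mathbb P$ and $\mathbb P'$ of the run before time $Wt_*$ agree outside $\bigcup_kE_k$.

**Each $E_k$ is unlikely.** Let $\mathbb P_k$ differ from $\mathbb P'$ by using $\mu^{(k-1)\lambda}$ for trials started in window $k$. Under $\mathbb P_k$, the history before time $kt_*$ is independent of the $k$-th block of $\lambda$ bits. The event $E_k$ concerns at most $N_*$ completed trials and $n$ running ones. Hence

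$$\mathbb P_k(E_k)\le(N_*+n)2^{-\lambda}.$$

Before time $kt_*$, the laws $\mathbb P'$ and $\mathbb P_k$ differ in at most $N_*$ observed outcomes. Two sign variables with means $m_1,m_2\in[-1/2,1/2]$ have chi-square divergence $(m_1-m_2)^2/(1-m_2^2)$. By (11), this is at most $\lambda^2/(3T^2)$ for each of these outcomes. Conditioning successively, the likelihood ratio has second moment at most

$$\Big(1+\frac{\lambda^2}{3T^2}\Big)^{N_*}\le e^{\lambda/3}\le2^{\lambda/2}$$

under $\mathbb P_k$. Cauchy–Schwarz gives

$$\mathbb P'(E_k)\le\big((N_*+n)2^{-\lambda/2}\big)^{1/2}\le\frac1{8T}.$$

**Conclusion.** Under $\mathbb P'$, an output produced before time $Wt_*$ is independent of $\nu_{T-4},\nu_{T-3},\nu_{T-2}$. It matches these three signs with probability at most $1/8$. Under $\mathbb P$, the probability of achieving (4) before that time is therefore at most $1/8+W/(8T)\le1/4$.

Averaging over the internal randomness, the same bound holds for some fixed $\nu$. Thus

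$$t_{\rm run}\ge Wt_*=\tfrac12\mathcal T(W,WN_*).$$

We have $\lambda=O(\ln(n/\varepsilon))$, and $n\le e^{1/\sqrt\varepsilon}$ ensures $W\ge T/(2\lambda)$ for small $\varepsilon$. So $WN_*\ge T^3/(2\lambda^2)$. Substituting the value of $T$ proves the theorem. ∎

### D.5 Proof of Proposition 4.5

We use the block-chain function of Zhou (2026, Sections 4 and 5), with $p=2$ and accuracy $5\varepsilon$. After adding a constant, it is a smooth function $F$ with $1$-Lipschitz gradient and Hessian, $\inf F=0$ and $F(0)\le1$. It comes with coordinate sets $\emptyset=I_0\subseteq I_1\subseteq\cdots$ and a universal $c_3>0$ such that, whenever $\operatorname{supp}\theta\subseteq I_l$:

- $\operatorname{supp}\nabla F(\theta)\subseteq I_{l+1}$;
- $\|\nabla F(\theta)\|>5\varepsilon$, provided $l\le c_3\varepsilon^{-7/4}$.

Take one state, two actions with rewards $\pm1$, discount $\gamma=1/2$, and

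$$\pi_\theta(\pm1)=\tfrac12\pm\tfrac14e^{-F(\theta)}.$$

Then $J=e^{-F}$. Smoothness and $F\ge0$ give $\|\nabla F\|^2\le2F$, so the first three derivatives of $e^{-F}$ are universally bounded. Since $\pi_\theta\ge1/4$, Assumption 2.1 holds with universal constants.

Every vector $g_z(\tau,\theta)$ is a scalar multiple of $\nabla F(\theta)$. By induction, an output after $l$ rounds is supported in $I_l$. The return condition in (4) gives $J(\hat\theta)\ge e^{-1}-1/6>1/5$. If $l\le c_3\varepsilon^{-7/4}$, then

$$\|\nabla J(\hat\theta)\|=J(\hat\theta)\,\|\nabla F(\hat\theta)\|>\varepsilon,$$

so (4) fails. ∎
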